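\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf Signal Reconstruction with Tight Frames via Nonconvex FISTA:\\
Failure of Convergence and $\ell_1-\alpha\ell_2$ Recovery under the $D$-RIP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FISTA and its tight frame version pFISTA are often run with a nonconvex proximal map and
unmodified Nesterov momentum. We show that this can fail for the $\ell_1-\alpha\ell_2$ penalty
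$(0<\alpha\le1)$, and for every nonconvex separable penalty whose proximal map vanishes below a
threshold and leaves zero with a jump, a corner or a root singularity. This class contains
$\ell_0$, $\ell_p$, SCAD, MCP and log-sum. For each such penalty there is an open set of least
squares problems, with step size near the standard one, on which the FISTA iterates started at
zero stay bounded and have no fixed point among their cluster points. For pFISTA this happens at
every step size.

We then prove that $\ell_1-\alpha\ell_2$-pFISTA nevertheless recovers signals. Assume the
restricted isometry property adapted to the frame, of order $2s$, a step size
$\gamma\le\|A\|^{-2}$, $\alpha\le c\sqrt s$, and a weight $\lambda$ that dominates the noise and
the sparsity defect. From any initial point, the error after $k$ steps is
$O(\lambda\sqrt s)+O(k^{-2})$. If also the signal norm exceeds a constant multiple of
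$\lambda\sqrt s$, and the order is a large multiple of $s/\gamma$ (of $s$ for a basis), then the
iterates converge to the global minimizer of the nonconvex balanced model, with objective error
$O(k^{-2})$.
\end{abstract}

\section{Introduction}\label{s1}

\subsection{Sparse Signal Reconstruction under Tight Frames}

Suppose that we observe $b=Ax+e$, where $A\in\R^{m\times n}$ is a sensing matrix and $e$ is
noise. The signal $x$ is assumed to have nearly sparse coefficients $D^\top x$ in a tight frame
$D\in\R^{n\times d}$, $DD^\top=I$. The usual condition on $A$ is due to Cand\`es, Eldar, Needell
and Randall \cite{CENR}.

\begin{definition}
The matrix $A$ has the $D$-RIP of order $s$ with constant $\delta$ if
\[
(1-\delta)\|Dv\|^2\le\|ADv\|^2\le(1+\delta)\|Dv\|^2
\]
for every $s$-sparse $v\in\R^d$.
\end{definition}

For a penalty $\mathcal R$, a weight $\lambda>0$ and a step size $\gamma>0$, put
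$\mu=\gamma\lambda$ and
\[
\Prox(u)=\arg\min_z\ \mu\mathcal R(z)+\tfrac12\|z-u\|^2 .
\]
The projected fast iterative soft-thresholding algorithm (pFISTA) is
\begin{equation}\label{alg}
x_{k+1}\in D\Prox\big(D^\top(y_k-\gamma A^\top(Ay_k-b))\big),\qquad
y_k=x_k+\beta_k(x_k-x_{k-1}),
\end{equation}
with $x_{-1}=x_0$ and Nesterov's momentum
\begin{equation}\label{mom}
t_0=1,\qquad t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2,\qquad
\beta_0=0,\qquad\beta_k=\frac{t_{k-1}-1}{t_k}\quad(k\ge1).
\end{equation}
For $D=I$ this is FISTA \cite{BT}. Liu et al.\ \cite{Liu} introduced \eqref{alg} for magnetic
resonance imaging, with $\mathcal R=\|\cdot\|_1$.

Li, Ge and Geng \cite{LGG} run \eqref{alg} with $\mathcal R=\|\cdot\|_1-\alpha\|\cdot\|_2$, and
also with $\ell_p$ penalties, and report good reconstructions. Their recovery theorems concern
global minimizers of two nonconvex analysis models. They do not show that the algorithm
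converges, or that its output is near the signal. We address these two questions.

\subsection{FISTA with Nonconvex Penalties}

For convex $\mathcal R$ and $\gamma\|A\|^2\le1$, FISTA has objective error $O(k^{-2})$ \cite{BT}.
Convergence of its iterates was proved recently \cite{BFN,JR}; see also \cite{BM}. For nonconvex
problems, Li and Lin \cite{LL} pointed out that it was unknown whether the unmodified method
reaches critical points, and added a monitoring step. The convergence results that we know for
$\ell_1-\alpha\ell_2$ use such a safeguard, keep the momentum away from one, or concern other
algorithms \cite{LY,LP,WCP,HWY,WDY}.

Methods without momentum are known to reach the statistical accuracy of sparse regression under
restricted convexity \cite{ANW,LW}. Acceleration on benign nonconvex landscapes has been
obtained with momentum tuned to the landscape \cite{HADR,GW}, where friction absorbs the
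negative curvature. In \eqref{mom} the friction $1-\beta_k$ tends to zero. Nor can the concave
part simply be treated as a bounded gradient error, because accelerated methods accumulate such
errors \cite{DGN}.

On the negative side, limit cycles are known for the heavy ball method on specially designed
functions \cite{LRP,GTD}. Our problem is more constrained. The penalty is prescribed, and only
the frame and the least squares data may be chosen.

\subsection{Contributions}

\begin{enumerate}
\item[(i)] For $\ell_1-\alpha\ell_2$, and for every nonconvex thresholding penalty in the sense
of Definition \ref{def:thr}, FISTA started at zero fails on an open set of least squares
problems with $\gamma\|A\|^2$ near one. The algorithm pFISTA fails at any step size, already
with one measurement in $\R^3$ (Theorem \ref{thm:fail}). Thus, among thresholding penalties,
convexity is necessary and sufficient for FISTA to converge whenever $\gamma\|A\|^2\le1$.

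\item[(ii)] Under the $D$-RIP of order $2s$, with $\gamma\|A\|^2\le1$, $\alpha\le c\sqrt s$ and
$\lambda$ above the level of the noise and the sparsity defect, all late iterates of
$\ell_1-\alpha\ell_2$-pFISTA are within $O(\lambda\sqrt s)$ of the signal
(Theorem \ref{thm:rec}). This holds for every tight frame and every initial point.

\item[(iii)] If also $\|x\|\ge C\lambda\sqrt s$ and the $D$-RIP holds at order $Cs/\gamma$
(order $Cs$ for a basis), then the algorithm converges to the global minimizer of the balanced
model \eqref{bal}. Its objective error is at most twice the classical bound for convex FISTA
(Theorem \ref{thm:conv}).
\end{enumerate}

The idea behind (i) is that a frame averages many shifted and dilated copies of one proximal
map. If that map expands anywhere, the averages can imitate a weakly damped oscillator that is
pushed once per period. The idea behind (ii) and (iii) is that the work done by the concave term
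telescopes if one looks one step ahead.

\subsection{Notations and Organization}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\|v\|_Q^2=\ip{v}{Qv}$, and
$t_+=\max(t,0)$. The $\ell_1$ distance from $z$ to the $s$-sparse vectors is $\sigma_s(z)$. For
any sequence we put $\xi_{-1}=\xi_0$ and
\[
\hat\xi_k=\xi_k+\beta_k(\xi_k-\xi_{k-1}).
\]
A \emph{fixed point} of \eqref{alg} is an $x$ with
$x\in D\Prox(D^\top(x-\gamma A^\top(Ax-b)))$. The map $\Prox$ may be set-valued, and all results
hold for every selection. For the penalties considered here it is locally bounded and has a
closed graph.

Section \ref{s2} collects preliminaries. Section \ref{s3} proves the failure of convergence, and
Section \ref{s4} proves the results under the $D$-RIP. Section \ref{s5} concludes. The
oscillator is constructed in Appendix \ref{app}.

\section{Preliminaries}\label{s2}

We first pass to frame coefficients, as was done for $\ell_1$ in \cite{Liu}. Let
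$\bar D=I-D^\top D$ and
\begin{equation}\label{bal}
f(z)=\frac\gamma2\|ADz-b\|^2+\frac12\|\bar Dz\|^2,\qquad F(z)=f(z)+\mu\mathcal R(z).
\end{equation}
The minimization of $F$ is called the balanced model. Let $z_0=D^\top x_0$, and let $z_{k+1}$ be
the value of $\Prox$ selected in \eqref{alg}. Then
\begin{equation}\label{lift}
x_k=Dz_k,\qquad z_{k+1}\in\Prox\big(\hat z_k-\nabla f(\hat z_k)\big).
\end{equation}
If $\gamma\|A\|^2\le1$, the Hessian $Q$ of $f$ satisfies $0\preceq Q\preceq I$.

\begin{lemma}\label{lem:rip}
Let $A$ have the $D$-RIP of order $2s$ with constant $\delta<4/\sqrt{41}$, and put
$\tilde Av=(ADv,\bar Dv)$. There are $C_1,C_2>0$, depending only on $\delta$, such that for all
$z,z'\in\R^d$,
\[
\|z-z'\|\le\frac{C_1}{\sqrt s}\big(\|z\|_1-\|z'\|_1+2\sigma_s(z')\big)+C_2\|\tilde A(z-z')\|.
\]
\end{lemma}

\begin{proof}
We have $\|\tilde Av\|^2-\|v\|^2=\|ADv\|^2-\|Dv\|^2$ and $\|Dv\|\le\|v\|$. So $\tilde A$ has the
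ordinary RIP of order $2s$ with constant $\delta$, as noted in \cite[Proposition 1]{LGG}. For
such matrices the displayed inequality is \cite[Theorems 6.13 and 4.25]{FR}.
\end{proof}

\begin{lemma}[{\cite[Lemma 1]{LY}}]\label{lem:LY}
Let $\mathcal R=\|\cdot\|_1-\alpha\|\cdot\|_2$ with $0<\alpha\le1$, and let
$(1-\alpha)\mu<\|u\|_\infty<\mu$. Every element of $\Prox(u)$ is supported on a single index $i$
with $|u_i|=\|u\|_\infty$, and its entry there is
$\operatorname{sign}(u_i)(|u_i|-(1-\alpha)\mu)$.
\end{lemma}

Next let $\varphi:\R\to[0,\infty)$ be lower semicontinuous, and let
$P(u)=\arg\min_t\varphi(t)+\frac12(t-u)^2$. The map $P$ is nondecreasing. Hence it is
single-valued and continuous outside a countable set.

\begin{definition}\label{def:thr}
We call $\varphi$ a \emph{thresholding penalty} if there are $\tau,\kappa>0$ and $q\in[0,1]$
such that $P(u)=\{0\}$ for $|u|<\tau$, and $P(\tau+t)/t^q\to\kappa$ as $t\downarrow0$.
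\end{definition}

The penalties $\ell_0$ and $\ell_p$ $(0<p<1)$ qualify with $q=0$. So does, with some $q$, every
even $\varphi$ that is nondecreasing on $[0,\infty)$ and real analytic on some $[0,t_*]$, with
$\varphi'(0+)>0$. Indeed, either $P$ jumps at its threshold, or $\tau=\varphi'(0+)$ and the
equation $P+\varphi'(P)=\tau+t$ gives $q=1/j$ for an integer $j\ge1$. This covers SCAD, MCP,
log-sum, capped $\ell_1$ and transformed $\ell_1$, with any positive weight.

The following fact is known; see \cite{GN} for a general characterization of proximal maps.

\begin{lemma}\label{lem:exp}
If $\varphi$ is not convex, there are continuity points $u_1<u_2$ of $P$ with
\[
\kappa_1:=\frac{P(u_2)-P(u_1)}{u_2-u_1}>1 .
\]
\end{lemma}

\begin{proof}
Otherwise $P$ is single-valued and $1$-Lipschitz. It is onto, since $\varphi$ is finite and
bounded below, which forces $P(u)\to\pm\infty$ as $u\to\pm\infty$. The envelope
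$E(u)=\min_t\varphi(t)+\frac12(t-u)^2$ has derivative $u-P(u)$, so it is convex. As $P$ is onto,
$\varphi(t)=\max_r\{E(t+r)-r^2/2\}$, and this is convex.
\end{proof}

\section{Main Result on the Failure of Convergence}\label{s3}

In this section $\gamma,\lambda>0$ are fixed, and $(\beta_k)$ is any sequence in $[0,1]$ that
tends to $1$. We assume one of the following:
\begin{description}
\item[(S)] $\mu\mathcal R(z)=\sum_i\varphi(z_i)$, where $\varphi$ is a nonconvex thresholding
penalty;
\item[(L)] $\mathcal R(z)=\|z\|_1-\alpha\|z\|_2$, where $0<\alpha\le1$.
\end{description}

\subsection{Auxiliary Lemmas}

We use planar maps of the form
\begin{equation}\label{form}
T(\xi)=L\xi+\ell_0+\sum_{r=1}^{r_0}\ell_r\big(\ip{\ell_r}{\xi}+c_r\big)_+,\qquad
\tfrac1{16}I\preceq L\preceq I,\qquad\sum_{r=1}^{r_0}\|\ell_r\|^2\le\delta_0 .
\end{equation}
The first lemma says that an arbitrarily weak nonlinearity can sustain an oscillation.

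\begin{lemma}\label{lem:model}
For every $\delta_0\in(0,\frac1{16}]$ there are a map $T:\R^2\to\R^2$ of the form \eqref{form}
and numbers $R_0,\eta>0$ with the following property. Let $\xi_0=0$ and
$\|\xi_{k+1}-T(\hat\xi_k)\|\le\eta$ for all $k<K$. Then $\|\xi_k\|,\|\hat\xi_k\|\le R_0$ for all
$k\le K$. If $K=\infty$, every cluster point $\xi$ satisfies $\|T(\xi)-\xi\|>\eta$.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{proposition}\label{prop:real}
There is $\delta_0\in(0,\frac1{16}]$ such that the following holds. For every $T$ of the form
\eqref{form} and all $R_0,\eta>0$, there are $d\ge3$, $B\in\R^{2\times d}$ with $\|B\|<1$,
$c\in\R^d$ and $\varsigma>0$ such that
\begin{equation}\label{real}
\|\varsigma Bz-T(\xi)\|<\eta\quad\text{whenever }\|\xi\|\le R_0\text{ and }
z\in\Prox(\varsigma^{-1}B^\top\xi+c).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Case (S).} Consider finite sums
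\begin{equation}\label{sum}
\sum_iw_i\ell_iP\big(\ip{\ell_i}{\xi}+c_i\big),\qquad w_i>0,\quad\ell_i\in\R^2,
\end{equation}
and call $\sum_iw_i\ell_i\ell_i^\top$ the cost of the sum. We let $P(u)$ stand for any point of
its convex hull. Say that a map \emph{costs at most} $W$ if it can be approximated arbitrarily
well, uniformly on $\|\xi\|\le R_0$ and over all selections, by sums whose cost exceeds $W$ by an
arbitrarily small multiple of $I$. Costs add, and they scale with positive factors.

We may also integrate the shift $c_i$ against a finite atomless measure on a compact interval.
To see this, cut the interval into $j$ pieces of equal mass and take an interior node in each.
By monotonicity of $P$ the errors telescope, and their total is $O(1/j)$.

We now build the three kinds of terms in \eqref{form}. All limits are as $\theta\downarrow0$.

\emph{Constants.} Take a continuity point $c$ with $P(c)>0$. Then
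$\theta^{-1}(\theta\ell)P(\theta\ip{\ell}{\xi}+c)\to P(c)\ell$, and the cost
$\theta\ell\ell^\top$ tends to zero. So constant maps cost nothing.

\emph{Linear maps.} The function $P_1(t)=(u_2-u_1)^{-1}\int_{u_1}^{u_2}P(t+c)\,dc$ has
derivative $\kappa_1>1$ at $0$, by Lemma \ref{lem:exp}. Hence
\[
\theta^{-2}(\theta\ell)P_1(\theta\ip{\ell}{\xi})
=\theta^{-1}P_1(0)\ell+\kappa_1\ell\ell^\top\xi+o(1),
\]
at cost $\ell\ell^\top$. The constant can be removed for free. By the spectral theorem,
$\xi\mapsto L\xi$ costs at most $L/\kappa_1$.

\emph{Corners.} Put $t=\ip{\ell}{\xi}+c$, and let $t_*>0$ bound $|t|$ on the ball. If $q=1$,
then $\theta^{-2}(\theta\ell)P(\tau+\theta t)\to\kappa\ell t_+$, at cost $\ell\ell^\top$. If
$q<1$, then
\[
\theta^{-1-q}(\theta\ell)\int_0^{t_*}P\big(\tau+\theta(t-r)\big)r^{-q}\,dr
\longrightarrow\kappa\,\ell\,t_+\int_0^1(1-r)^qr^{-q}\,dr,
\]
at cost $O(\theta^{1-q})$. In both cases $\ell t_+$ costs at most $\ell\ell^\top/\kappa$.

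Thus $T$ costs at most $(1/\kappa_1+\delta_0/\kappa)I$. Choose
$\delta_0<\kappa(1-1/\kappa_1)$. Then some sum \eqref{sum} with cost $\prec I$ is within
$\eta/2$ of $T$. After a small change, its weights are $w_i=n_i/n_0$ with integers $n_i\ge3$.
Let $B$ have $n_i$ columns equal to $\ell_i/\sqrt{n_0}$, let the matching entries of $c$ be
$c_i$, and put $\varsigma=1/\sqrt{n_0}$. Then $BB^\top$ is the cost, and \eqref{real} holds.

\textbf{Case (L).} Take $\delta_0=1/16$. By \eqref{form}, $T=\nabla\Psi$ for a strongly convex
$\Psi$ with Lipschitz gradient. Let $\zeta_1,\dots,\zeta_d$ be a fine net of the ball, and let
\[
\pi_i(\xi)=\Psi(\zeta_i)+\ip{T(\zeta_i)}{\xi-\zeta_i}.
\]
The gap $\Psi(\xi)-\pi_i(\xi)$ is comparable to $\|\xi-\zeta_i\|^2$. So, for a fine enough net,
every $i$ that maximizes $\pi_i(\xi)$ satisfies $\|T(\zeta_i)-T(\xi)\|<\eta/2$.

Give $B$ the columns $\theta T(\zeta_i)$, and put
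\[
\varsigma=\frac2{\alpha\mu\theta},\qquad
c_i=\Big(1-\frac\alpha2\Big)\mu+\frac{\alpha\mu\theta^2}2\pi_i(0).
\]
The $i$th entry of $\varsigma^{-1}B^\top\xi+c$ is
$(1-\frac\alpha2)\mu+\frac12\alpha\mu\theta^2\pi_i(\xi)$. For small $\theta$, Lemma \ref{lem:LY}
gives $\varsigma Bz=(1+\theta^2\pi_i(\xi))T(\zeta_i)$ for a maximizing index $i$. Taking
$\theta$ smaller if necessary, we get \eqref{real} and $\|B\|<1$.
\end{proof}

\subsection{Main Result}

Say that \eqref{alg} \emph{fails} on $(D,A,b)$ if every sequence that it generates from $x_0=0$
is bounded and has no fixed point among its cluster points. Such a sequence does not converge,
because the graph of $\Prox$ is closed.

\begin{theorem}\label{thm:fail}
Let $\gamma,\lambda>0$, let $\beta_k\in[0,1]$ tend to $1$, and assume {\rm(S)} or {\rm(L)}.
\begin{description}
\item[(i)] There are $d$, an invertible $A_0\in\R^{d\times d}$ with $\gamma\|A_0\|^2=1$, and
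$b_0\in\R^d$, such that \eqref{alg} fails on $(I,A,b)$ for all $(A,b)$ in a neighborhood of
$(A_0,b_0)$.
\item[(ii)] For every nonzero $A\in\R^{1\times3}$ there are a tight frame $D$ of $\R^3$ and
$b\in\R$ such that \eqref{alg} fails on $(D,A,b)$.
\end{description}
\end{theorem}

\begin{remark}
A convex thresholding penalty is coercive. In that case FISTA with the momentum \eqref{mom}
converges whenever $\gamma\|A\|^2\le1$ \cite{BFN,JR}. So a thresholding penalty makes FISTA
converge on all such problems if and only if it is convex.
\end{remark}

\begin{remark}
In (i), no cluster point is a global minimizer when $\gamma\|A\|^2\le1$, since global minimizers
are then fixed points. In case (S), if $\varphi(t)+t^2/2$ is convex, no cluster point is even
stationary. The neighborhood contains problems with $\gamma\|A\|^2<1$. On these, the usual
descent argument shows that every cluster point of the iteration without momentum is a fixed
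point.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Take $\delta_0$ from Proposition \ref{prop:real}, then $T,R_0,\eta$ from Lemma \ref{lem:model},
and then $B,c,\varsigma$. Since $\Prox$ is locally bounded with closed graph, there are
$\eta',Z>0$ such that \eqref{real} and the bound $\|z\|\le Z$ remain valid when a vector of norm
at most $\eta'$ is added to the argument of $\Prox$. Consider
\begin{equation}\label{pert}
z_0=0,\quad z_{k+1}\in\Prox(M\hat z_k+c'),\qquad\text{where }
3Z\|M-B^\top B\|+\|c'-c\|\le\eta'.
\end{equation}
Put $\xi_k=\varsigma Bz_k$. By induction and Lemma \ref{lem:model}, we have $\|z_k\|\le Z$,
$\|\hat\xi_k\|\le R_0$ and $\|\xi_{k+1}-T(\hat\xi_k)\|\le\eta$ for all $k$.

Let $z$ be a cluster point and $\xi=\varsigma Bz$. If $z'\in\Prox(Mz+c')$, then
$\|\varsigma Bz'-T(\xi)\|<\eta<\|\xi-T(\xi)\|$. Therefore
\begin{equation}\label{nofix}
Bz'\ne Bz\qquad\text{for all }z'\in\Prox(Mz+c').
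\end{equation}

(i) Let $A_0=\gamma^{-1/2}(I-B^\top B)^{1/2}$ and $b_0=(\gamma A_0)^{-1}c$. Since $d\ge3$, we
have $\gamma\|A_0\|^2=1$. For $(A,b)$ near $(A_0,b_0)$, the algorithm is \eqref{pert} with
$M=I-\gamma A^\top A$ and $c'=\gamma A^\top b$. Now use \eqref{nofix}.

(ii) After a rotation, $A=(0,0,\|A\|)$. Let $D_1\in\R^{3\times d}$ consist of $B$ and the extra
row $\theta c^\top$. Choose $b$ so that $\gamma A^\top b=(0,0,1/\theta)^\top$. For $y=D_1z$,
\[
D_1^\top\big(y-\gamma A^\top(Ay-b)\big)=Mz+c,\qquad
M=B^\top B+\theta^2(1-\gamma\|A\|^2)cc^\top .
\]
Fix $\theta>0$ so small that $\|D_1\|<1$ and $M$ is admissible in \eqref{pert}. Let $D_2$
consist of $j$ copies of $j^{-1/2}(I-D_1D_1^\top)^{1/2}$. Then $D=[D_1,D_2]$ is a tight frame.

For $\|z\|\le3Z$, the entries of $D_2^\top(y-\gamma A^\top(Ay-b))$ are $O(j^{-1/2})$. For large
$j$, the map $\Prox$ sends them to zero and acts on the first block as before. In case (S) this
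is Definition \ref{def:thr}. In case (L) it is Lemma \ref{lem:LY}, since we may take $\eta'$ so
small that the entries of the first block stay in a compact subset of $((1-\alpha)\mu,\mu)$.
Hence $x_k=D_1z_k$ with $z_k$ as in \eqref{pert}. A cluster point $D_1z$ that is a fixed point
would contradict \eqref{nofix}.
\end{proof}

\section{Main Results Based on the $D$-RIP}\label{s4}

From now on $\mathcal R=\|\cdot\|_1-\alpha\|\cdot\|_2$ with $\alpha\ge0$, and the momentum is
\eqref{mom}. Fix $\delta<4/\sqrt{41}$ and an integer $s\ge1$. We assume:
\begin{description}
\item[(H)] $A$ has the $D$-RIP of order $2s$ with constant $\delta$, $\gamma\|A\|^2\le1$, and
$b=Ax+e$ with
\[
\|e\|\le\lambda\sqrt s,\qquad\sigma_s(D^\top x)\le\lambda s .
\]
\end{description}
Put $\eps=\lambda\sqrt s$ and $\bar\alpha=\alpha/\sqrt s$. Then $\mu\sqrt s=\gamma\eps$ and
$\alpha\mu=\bar\alpha\gamma\eps$. Since $\|A\|^2\ge1-\delta$, we have $\gamma<3$. In this
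section all constants, including those implied by $\lesssim$ and by the phrase ``$\bar\alpha$
small'', depend only on $\delta$.

\subsection{Auxiliary Lemmas under the $D$-RIP}

\begin{lemma}\label{lem:growth}
If $\bar\alpha$ is small, then $F$ has a global minimizer $z_*$. It satisfies
$\|z_*-D^\top x\|\lesssim\eps$ and $f(z_*)\lesssim\gamma\eps^2$. Moreover, for all $z$,
\begin{equation}\label{growth}
\|z-z_*\|\le C_0\Big(\eps+\frac{F(z)-F(z_*)}{\gamma\eps}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $z'=D^\top x$. Then $f(z')\le\gamma\eps^2/2$ and
$f(z)\ge\frac\gamma8\|\tilde A(z-z')\|^2-\gamma\eps^2/2$. Lemma \ref{lem:rip} gives
\[
\mu(\|z\|_1-\|z'\|_1)\ge
\frac{\gamma\eps}{C_1}\big(\|z-z'\|-C_2\|\tilde A(z-z')\|\big)-2\gamma\eps^2 .
\]
Half of $f(z)$ absorbs the term with $\tilde A$, up to $O(\gamma\eps^2)$. For
$\bar\alpha\le1/(2C_1)$ we obtain
\[
F(z)-F(z')\ge\frac12f(z)+\frac{\gamma\eps}{2C_1}\|z-z'\|-O(\gamma\eps^2).
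\]
So $F$ is coercive. The remaining claims follow from this inequality and $F(z_*)\le F(z')$.
\end{proof}

Fix such a $z_*$ and let $R=\|z_*\|$. Put $w_*=\alpha\mu z_*/R$, or $w_*=0$ if $R=0$. We split
$F=\Phi-H$, where
\[
\Phi(z)=f(z)+\mu\|z\|_1-\ip{w_*}{z},\qquad H(z)=\alpha\mu\|z\|-\ip{w_*}{z}.
\]
Both functions are convex, and $H\ge0=H(z_*)$. Hence $z_*$ also minimizes $\Phi$.

Let $g_k=\alpha\mu z_k/\|z_k\|-w_*$, or $g_k=0$ if $z_k=0$. In either case
$g_k\in\partial H(z_k)$. We also write
\begin{gather*}
h_k=z_k-z_*,\qquad v_k=z_k-z_{k-1},\qquad a_{k+1}=z_{k+1}-\hat z_k,\qquad
u_k=h_k+t_k\beta_kv_k,\\
\Delta_k=\Phi(z_k)-\Phi(z_*),\qquad H_k=H(z_k),\qquad
\Gamma_k=\Delta_k-H_k=F(z_k)-F(z_*),\\
\omega_k=\Big(\ip{g_k}{h_k}-H_k-\tfrac14\|h_k\|_Q^2\Big)_+ .
\end{gather*}
Set $t_{-1}=t_{-2}=0$. For $k\ge0$ we have $t_k(t_k-1)=t_{k-1}^2$, $t_k\ge t_{k-1}+\frac12$ and
$(k+2)/2\le t_k\le k+1$.

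The next proposition is our main tool. It starts from the Lyapunov function of \cite{BT}. As in
\cite{SDJS}, we keep a dissipation term with weight $t_k^2$. The new step is \eqref{ahead}.

\begin{proposition}\label{prop:lyap}
There are numbers $W_k$, with $0\le W_0\le\frac12\|h_0\|^2$, such that for $k\ge1$,
\begin{gather}
W_k\le W_{k-1}-t_{k-1}^2\Big(\tfrac1{16}\|a_k\|^2-4\|g_k\|^2\Big)+t_{k-1}\omega_k,
\label{descent}\\
t_{k-1}^2\Gamma_k\le W_k\le
t_{k-1}^2\big(\Delta_k+5\|g_k\|^2\big)+\|u_k\|^2+t_{k-1}\|g_k\|\|h_k\|.\label{sandwich}
\end{gather}
Furthermore, for $k\ge1$,
\begin{equation}\label{resid}
\Delta_k\le(\|a_k\|+\|g_k\|)\|h_k\|.
\end{equation}
\end{proposition}

\begin{proof}
In the proximal problem \eqref{lift}, replace $H$ by its tangent at $z_{k+1}$. This gives a
convex majorant, which $z_{k+1}$ still minimizes. Thus
\[
g_{k+1}-a_{k+1}-\nabla f(\hat z_k)\in\partial(\Phi-f)(z_{k+1}).
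\]
It follows that $g_{k+1}-(I-Q)a_{k+1}\in\partial\Phi(z_{k+1})$, which proves \eqref{resid}.
Since $f$ is quadratic, it also follows that for all $z$,
\[
\Phi(z_{k+1})-\Phi(z)\le\ip{g_{k+1}-a_{k+1}}{z_{k+1}-z}
+\tfrac12\|a_{k+1}\|_Q^2-\tfrac12\|z-\hat z_k\|_Q^2 .
\]
Add $t_k(t_k-1)$ times this inequality at $z=z_k$ to $t_k$ times the inequality at $z=z_*$. We
use the identities
\begin{gather*}
u_{k+1}=h_{k+1}+(t_k-1)v_{k+1}=u_k+t_ka_{k+1},\\
t_k(t_k-1)\|\beta_kv_k\|_Q^2+t_k\|h_k+\beta_kv_k\|_Q^2=\|u_k\|_Q^2+(t_k-1)\|h_k\|_Q^2,
\end{gather*}
and we put
\[
E_k=t_{k-1}^2\Delta_k+\tfrac12\|u_k\|^2-\tfrac14\|u_k\|_Q^2,\qquad
S_k=t_{k-1}\ip{g_k}{u_k}.
\]
The result is
\begin{align}
E_{k+1}-S_{k+1}
&\le E_k-\tfrac12t_k^2\|a_{k+1}\|_{I-Q}^2-\tfrac14\big(\|u_k\|_Q^2+\|u_{k+1}\|_Q^2\big)
-\tfrac12(t_k-1)\|h_k\|_Q^2\nonumber\\
&\le E_k-\tfrac18t_k^2\|a_{k+1}\|^2-\tfrac14t_{k-1}\|h_k\|_Q^2.\label{convexpart}
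\end{align}
The second line uses $\|u_{k+1}-u_k\|_Q^2\le2\|u_k\|_Q^2+2\|u_{k+1}\|_Q^2$ and
$t_k-1\ge t_{k-1}/2$.

To bound $S_k$, write $\beta_kv_k=v_{k+1}-a_{k+1}$. Convexity of $H$ gives
$\ip{g_k}{v_{k+1}}\le H_{k+1}-H_k$. Together with $t_k-1\ge t_{k-2}$ and $H_k\ge0$, this yields
\begin{align}
S_k&\le t_{k-1}\ip{g_k}{h_k}+t_{k-1}t_k(H_{k+1}-H_k)+t_{k-1}t_k\|g_k\|\|a_{k+1}\|\nonumber\\
&\le t_{k-1}\big(\ip{g_k}{h_k}-H_k\big)+t_{k-1}t_kH_{k+1}-t_{k-2}t_{k-1}H_k
+\tfrac1{16}t_k^2\|a_{k+1}\|^2+4t_{k-1}^2\|g_k\|^2.\label{ahead}
\end{align}
Define
\[
W_k=E_k-S_k-t_{k-2}t_{k-1}H_k+4t_{k-1}^2\|g_k\|^2+t_{k-1}\omega_k .
\]
Adding \eqref{convexpart} and \eqref{ahead}, we get
\[
E_{k+1}-S_{k+1}-t_{k-1}t_kH_{k+1}\le W_k-\tfrac1{16}t_k^2\|a_{k+1}\|^2,
\]
which is \eqref{descent} at index $k+1$. Also $W_0=E_0\in[0,\frac12\|h_0\|^2]$.

The lower bound in \eqref{sandwich} follows from
$|S_k|\le\frac1{16}\|u_k\|^2+4t_{k-1}^2\|g_k\|^2$. The upper bound follows from
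$|S_k|\le\frac12\|u_k\|^2+\frac12t_{k-1}^2\|g_k\|^2$ and $\omega_k\le\|g_k\|\|h_k\|$.
\end{proof}

\begin{lemma}\label{lem:theta}
Let $\Theta(r)=\min(r^2/R,R)$, with $\Theta=0$ if $R=0$.
\begin{enumerate}
\item[(i)] $\|g_k\|\le2\alpha\mu$ and $\ip{g_k}{h_k}-H_k\le2\alpha\mu\,\Theta(\|h_k\|)$.
\item[(ii)] For $r,r'\ge0$ we have $\Theta(r)\le r$,
$\Theta(r+r')\le4\Theta(r)+4\Theta(r')$ and $\sum_{l\ge1}l\,\Theta(r/l^2)\le3r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound is clear. Since $H_k=\ip{g_k}{z_k}$, the quantity in the second bound is
$-\ip{g_k}{z_*}$. It vanishes if $z_k=0$ or $R=0$. Otherwise it equals
$\frac12\alpha\mu R\,\|z_k/\|z_k\|-z_*/R\|^2$, and
\begin{equation}\label{angle}
\Big\|\frac z{\|z\|}-\frac{z_*}R\Big\|\le2\min\Big(\frac{\|z-z_*\|}R,1\Big).
\end{equation}
(ii) The first two claims are immediate. For the sum, split at $l_0=\sqrt{r/R}$. The terms with
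$l\le l_0$ contribute at most $Rl_0^2=r$. The others contribute at most
$(r^2/R)\sum_{l>l_0}l^{-3}\le\frac32r$.
\end{proof}

\subsection{Main Results under the $D$-RIP}

\begin{theorem}\label{thm:rec}
There are $c,C>0$, depending only on $\delta$, with the following property. Assume {\rm(H)} and
$0\le\alpha\le c\sqrt s$. For every $x_0$ and every $k\ge\gamma^{-1/2}$, the iterates of
\eqref{alg}--\eqref{mom} satisfy
\[
\|x_k-x\|\le C\Big(\lambda\sqrt s+\frac{\|x_0-x\|^2}{\gamma\lambda\sqrt s\,k^2}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:conv}
There are $c,C>0$, depending only on $\delta$, with the following property. Assume {\rm(H)},
$0\le\alpha\le c\sqrt s$ and $\|x\|\ge C\lambda\sqrt s$. Let $s'=s$ if $D$ is an orthonormal
basis, and $s'=s/\gamma$ otherwise. Suppose that $A$ has the $D$-RIP of order
$2\lceil Cs'\rceil$ with constant $\delta$.

Then the global minimizer $z_*$ is the only stationary point of $F$, and
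$\|Dz_*-x\|\le C\lambda\sqrt s$. For every $x_0$, the iterates of \eqref{alg}--\eqref{mom}
satisfy $z_k\to z_*$ and
\[
F(z_k)-F(z_*)\le\frac{4\|z_0-z_*\|^2}{(k+1)^2},\qquad k\ge1 .
\]
\end{theorem}

Here $z$ is stationary if $\nabla f(z)+\mu\,\partial\|z\|_1$ meets $\alpha\mu\,\partial\|z\|_2$.

\begin{remark}
Choose $\lambda\sqrt s=\|e\|+\sigma_s(D^\top x)/\sqrt s$, if this is positive. Theorem
\ref{thm:rec} then gives the error bound of \cite{CENR}, up to a constant, for all
$k\ge\gamma^{-1/2}\max(1,\|x_0-x\|/\eps)$. It applies to the computed iterates, even if they do
not converge. Unlike the bound for the relaxed model in \cite[Theorem 2]{LGG}, it has no term
that grows with $d$. For $\alpha\le1$, the condition $\alpha\le c\sqrt s$ holds once $s$ exceeds
a constant.
\end{remark}

\begin{remark}
The convex bound in \cite{BT} is that of Theorem \ref{thm:conv} with $2$ in place of $4$. The
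lower bound on $\|x\|$ cannot be dropped. In case (L) of Theorem \ref{thm:fail}(i), with
$\gamma=1$, our construction allows $d$ to be arbitrarily large, $A_0$ to be arbitrarily close
to $I$, and $\|b_0\|\le\lambda\sqrt d$. All the other hypotheses then hold with $x=0$ and $s=d$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
Put $\zeta=\gamma\eps/(4C_0)$ and $J=\lceil\gamma^{-1/2}\rceil\le3\gamma^{-1/2}$. For
$\bar\alpha$ small we have $\|g_l\|\le2\bar\alpha\gamma\eps\le\zeta$. By \eqref{growth},
\eqref{resid} and $\Gamma_l\le\Delta_l$,
\begin{equation}\label{good}
\|a_l\|\le\zeta\quad\Longrightarrow\quad\|h_l\|\le2C_0\eps\ \text{ and }\
\Delta_l\le\gamma\eps^2 .
\end{equation}
Divide the positive integers into consecutive blocks of length $3J$. Call a block \emph{quiet}
if the sum of $\|a_l\|^2$ over it is at most $J\zeta^2$.

\emph{Step 1: a quiet block contains an index $j$ with $W_j\lesssim\gamma\eps^2j^2$.}
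There are $i$ in its first third and $j$ in its last third with $\|a_i\|,\|a_j\|\le\zeta$. The
sum of $\|a_l\|$ over the block is at most $2J\zeta$. Since $v_{l+1}=\beta_lv_l+a_{l+1}$,
\[
\|v_l-p_lv_{i+1}\|\le2J\zeta\qquad(i<l\le j),
\]
where the numbers $p_l=\beta_{i+1}\cdots\beta_{l-1}\ge0$ are nonincreasing. Summing over $l$
gives
\[
(j-i)p_j\|v_{i+1}\|\le\|z_j-z_i\|+2(j-i)J\zeta .
\]
By \eqref{good}, $\|v_j\|\le4C_0\eps/J+4J\zeta\lesssim\sqrt\gamma\,\eps$. As $j\ge J$, we get
$\|u_j\|\le\|h_j\|+j\|v_j\|\lesssim\sqrt\gamma\,\eps j$. The claim follows from \eqref{sandwich}
and \eqref{good}.

\emph{Step 2: summation of \eqref{descent}.}
On every block except the first, the weights $t_{l-1}^2$ vary by a factor of at most $16$. If
such a block is not quiet, and $t$ is the least of its $t_{l-1}$, then
\[
\sum_lt_{l-1}^2\Big(\tfrac1{16}\|a_l\|^2-4\|g_l\|^2\Big)
\ge t^2J\Big(\tfrac1{16}\zeta^2-768\,\bar\alpha^2\gamma^2\eps^2\Big)\ge0
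\]
for $\bar\alpha$ small.

Given $k$, take the last quiet block contained in $[1,k]$, and sum \eqref{descent} over
$j<l\le k$, with $j$ from Step 1. If there is no such block, take $j=0$. All but at most $9J$ of
these indices lie in complete blocks of the kind just treated. For each remaining index we use
$4t_{l-1}^2\|g_l\|^2\lesssim\gamma^2\eps^2k^2$. Since $J\gamma\lesssim1$,
\[
W_k\le\tfrac12\|h_0\|^2+O(\gamma\eps^2k^2)+\sum_{l=1}^kl\,\omega_l .
\]
The right side increases with $k$, so it also bounds $\bar W=\max_{l\le k}W_l$.

\emph{Step 3: absorption.}
By \eqref{growth} and \eqref{sandwich}, $\|h_l\|\le C_0\eps+4C_0\bar W/(\gamma\eps l^2)$ for
$1\le l\le k$. Lemma \ref{lem:theta} gives
\[
\sum_{l=1}^kl\,\omega_l\le8\alpha\mu\Big(C_0\eps k^2+\frac{12C_0\bar W}{\gamma\eps}\Big)
=8C_0\bar\alpha\gamma\eps^2k^2+96C_0\bar\alpha\bar W .
\]
For $\bar\alpha$ small it follows that $\bar W\le\|h_0\|^2+O(\gamma\eps^2k^2)$. Hence
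\[
\|h_k\|\lesssim\eps+\frac{\|h_0\|^2}{\gamma\eps k^2}.
\]
By Lemma \ref{lem:growth}, $\|h_0\|\le\|x_0-x\|+O(\eps)$ and
$\|x_k-x\|\le\|z_k-D^\top x\|\le\|h_k\|+O(\eps)$. As $\gamma k^2\ge1$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $K=\lceil Cs'\rceil$. For large $C$ we have $K\ge s$, and Lemma \ref{lem:growth} gives
$R\ge\eps$ and the bound on $\|Dz_*-x\|$.

\emph{Step 1: growth near $z_*$.}
Since $z_*$ minimizes $\Phi$, there is $\chi\in\partial\|z_*\|_1$ with
\[
\mu\chi=w_*-\gamma D^\top A^\top(ADz_*-b)-\bar Dz_* .
\]
From $f(z_*)\lesssim\gamma\eps^2$ we get $\|ADz_*-b\|\lesssim\eps$ and
$\|\bar Dz_*\|\lesssim\sqrt\gamma\,\eps$. For a basis, $\bar D=0$. By the $D$-RIP,
$\|\chi_U\|\lesssim\sqrt{s'}$ for every index set $U$ with $|U|\le K$. So, for large $C$, the
set $U=\{i:|\chi_i|>\frac12\}$ has fewer than $K$ elements. Outside this set $z_*$ vanishes.

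Let $h=z-z_*$ and $\Delta=\Phi(z)-\Phi(z_*)$. Then
\[
\Delta=\tfrac12\|h\|_Q^2+\mu\sum_i(|z_i|-\chi_iz_i)
\ge\tfrac12\|h\|_Q^2+\tfrac\mu2\|h_{U^c}\|_1 .
\]
Also $\|h\|_Q^2\ge\frac\gamma3\|\tilde Ah\|^2$. Apply Lemma \ref{lem:rip} with $K$ in place of
$s$ to the pair $h_{U^c}$, $-h_U$. This gives
\begin{equation}\label{local}
\|h\|\le C_3\Big(\frac\Delta{\gamma\eps}+\frac{\|h\|_Q}{\sqrt\gamma}\Big),
\qquad\text{and hence}\qquad\Delta\ge c_3\gamma\|h\|\min(\|h\|,\eps).
\end{equation}

\emph{Step 2: the concave part is relatively small.}
By \eqref{angle} and $R\ge\eps$, every $g\in\partial H(z)$ satisfies
\begin{equation}\label{rel}
\|g\|\le2\bar\alpha\gamma\min(\|h\|,\eps).
\end{equation}
This includes $z=0$, where $\|h\|=R$. Assume $\bar\alpha\le c_3/18$. At a stationary point, some
such $g$ lies in $\partial\Phi(z)$, so $\Delta\le\|g\|\|h\|$. By \eqref{local} and \eqref{rel},
this forces $h=0$.

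The same two estimates give $H_k\le\|g_k\|\|h_k\|\le\Delta_k/2$, so $\Delta_k\le2\Gamma_k$.
Combined with \eqref{resid}, they give $\|a_k\|\ge8\|g_k\|$. Thus \eqref{descent} becomes
$W_k\le W_{k-1}+k\omega_k$.

\emph{Step 3: the rate.}
By Lemma \ref{lem:theta}, \eqref{local} and $R\ge\eps$,
\[
\ip{g_l}{h_l}-H_l\le8\alpha\mu\,\Theta\Big(\frac{2C_3\Gamma_l}{\gamma\eps}\Big)
+8C_3^2\bar\alpha\|h_l\|_Q^2 .
\]
For $\bar\alpha$ small, the last term is at most $\frac14\|h_l\|_Q^2$. So $\omega_l$ is bounded
by the first term. Let $\bar W=\max_{l\le k}W_l$. Then $\Gamma_l\le4\bar W/l^2$, and Lemma
\ref{lem:theta}(ii) yields
\[
\bar W\le\tfrac12\|h_0\|^2+192\,C_3\bar\alpha\bar W .
\]
For $\bar\alpha$ small, $\bar W\le\|h_0\|^2$. The rate now follows from \eqref{sandwich}.
Finally $\Delta_k\le2\Gamma_k\to0$, so $z_k\to z_*$ by \eqref{local}.
\end{proof}

\section{Conclusions}\label{s5}

No nonconvex thresholding penalty, and no $\ell_1-\alpha\ell_2$ penalty with $0<\alpha\le1$,
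admits an unconditional convergence theorem for FISTA at the standard step size, or for pFISTA
at any step size. Under (H) and $\alpha\le c\sqrt s$, the algorithm of \cite{LGG} still
recovers the signal, with no restart or monitoring. Under the further hypotheses of Theorem
\ref{thm:conv}, it solves the nonconvex balanced model at the accelerated rate.

Our counterexamples may need very many coefficients, and we do not claim that they are typical.
We have not decided whether FISTA with $D=I$ can fail when $\gamma\|A\|^2$ is much smaller than
one. Nor have we decided whether the order $s/\gamma$ in Theorem \ref{thm:conv} can be lowered
to $s$ for redundant frames.

\appendix
\section{The proof of Lemma \ref{lem:model}}\label{app}

The first coordinate will be an oscillator. The second will be a clock, which starts the
oscillator once $\beta_k$ is close to one. We may use any starting point, because a translation
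preserves the form \eqref{form}. Let $\psi$ be the continuous function that equals $1$ on
$[-\frac18,\frac18]$, vanishes outside $[-\frac14,\frac14]$, and is linear in between.

\emph{Step 1: a periodic orbit for momentum one.}
Let $N$ be a large odd integer, and put
\[
\nu=\frac{2\pi}N,\qquad a=\cos^2\nu,\qquad\rho=\cos^N\nu .
\]
Then $1-a\sim4\pi^2/N^2$ and $1-\rho\sim2\pi^2/N$. The sequence
$\cos^{j-1}\nu\,\sin(j\nu)/\sin\nu$ solves $G_{j+1}=a(2G_j-G_{j-1})$. It takes the values
$0,1,0,\rho$ at $j=0,1,N,N+1$. Let $(G_j)$ be the $N$-periodic extension of its terms with
$0\le j<N$. Then
\[
G_{j+1}=a(2G_j-G_{j-1})+(1-\rho)\mathbf 1_{j\equiv0},
\]
where congruences are modulo $N$.

Let $2\le j<N$. If $|G_j|\le2$, then as $N\to\infty$ the number $G_j$ is within $o(1)$ of $j$,
of $N/2-j$, or of $j-N$. Since $N$ is odd, every $G_j$ with $j\not\equiv0,1$ is therefore at
distance at least $\frac12-o(1)$ from $\{0,1\}$.

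For $0<\theta\le N^{-2}$ put $X_j=G_j+\theta G_{j+1}$ and $Y_j=2X_j-X_{j-1}$. Then
\[
X_{j+1}=aY_j+(1-\rho)(\mathbf 1_{j\equiv0}+\theta\mathbf 1_{j\equiv-1}).
\]
As $G_j=O(N)$, we have $X_j=G_j+o(1)$ and $Y_j=G_{j+1}+o(1)$, uniformly in $j$ and $\theta$.
Define
\[
T_1(y)=ay+(1-\rho)\big(\psi(y-1)+\theta\psi(y)\big).
\]
For large $N$ we have $|X_j|\le N/4$, and:
\begin{enumerate}
\item[(a)] $T_1(Y_j+t)=X_{j+1}+at$ for all $j$ and all $|t|\le\frac1{16}$;
\item[(b)] $T_1(X_j)\ne X_j$ for all $j$.
\end{enumerate}
For (b), note that $T_1(X_j)-X_j$ equals $\theta(a-\rho)>0$ if $j\equiv0$. It equals
$(1-\rho)-(1-a)X_1>0$ if $j\equiv1$, and $-(1-a)X_j\ne0$ otherwise. Fix such an $N$, with
$a>\frac18$ and $64(1-\rho)\le\delta_0/2$.

The recursion $d_{j+1}=a(2d_j-d_{j-1})+r_j$ has characteristic roots of modulus $\cos\nu<1$. So
there is $C_N\ge1$ such that
\begin{equation}\label{stab}
|d_j|\le C_N\Big(|d_0|+|d_1|+\max_{1\le i<j}|r_i|\Big),\qquad
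\limsup_j|d_j|\le C_N\limsup_j|r_j| .
\end{equation}
Let $\bar y=(1-\rho)\theta/(1-a)$. Fix $\theta$ so small that $\bar y\le\frac18$ and
\[
C_N\big(|\bar y-X_0|+|\bar y+1-X_1|\big)\le\tfrac1{400}.
\]
Then $T_1(\bar y)=\bar y$. Fix $k_0$ such that $C_NN(1-\beta_k)\le\frac1{400}$ for all
$k\ge k_0$.

\emph{Step 2: the clock.}
For $a'\in(\frac18,\frac14)$ let $q_0=1$ and $q_{k+1}=a'\hat q_k$. Then
$|q_{k+1}|\le\frac34\max(|q_k|,|q_{k-1}|)$, so $q_k$ and $\hat q_k$ tend to $0$. Each $\hat q_k$
is a polynomial of exact degree $k$ in $a'$. We can therefore fix $a'$ so that the numbers
$\hat q_k$ are nonzero and distinct. Then
\[
0<g:=\inf_{k\ne k_0}|\hat q_k-\hat q_{k_0}|\le|\hat q_{k_0}| .
\]
Fix $\Lambda$ with $\Lambda g\ge8(2N+24)$ and $64/(\Lambda g)\le\delta_0/2$. We start at
$(\bar y,\Lambda)$ and define
\[
T(y,w)=\big(T_1(y),\,a'w\big)
+\psi\Big(\frac{y+w-\Lambda\hat q_{k_0}}{\Lambda g}\Big)\,(1,1).
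\]
We call the last term the launch term.

The function $\psi$ is a sum of four corners, each with a change of slope of $\pm8$. Thus $T$ is
$\operatorname{diag}(a,a')$ plus terms $\pm\ell(\ip{\ell}{\xi}+c)_+$, with
\[
\sum\|\ell\|^2\le64(1-\rho)+64/(\Lambda g)\le\delta_0 .
\]
The identity $-\ell t_+=(-\ell)(-t)_+-\ell t$ removes the minus signs. It lowers the linear part
by a positive semidefinite matrix of norm at most $\delta_0$. So $T$ has the form \eqref{form}.

\emph{Step 3: approximate trajectories.}
Let $\xi_k=(y_k,w_k)$ follow $T$ with errors at most $\eta\le1$. By induction,
$|w_k-\Lambda q_k|\le8$. As long as $|y_j|\le N/2$ for $j\le k$, we therefore have
$|\hat y_k+\hat w_k-\Lambda\hat q_k|\le\Lambda g/8$. The launch term then equals $(1,1)$ if
$k=k_0$, and vanishes otherwise.

Since $T_1$ is continuous and fixes $\bar y$, as $\eta\to0$ we have $y_k=\bar y+o(1)$ for
$k\le k_0$, and $y_{k_0+1}=\bar y+1+o(1)$. Put $d_j=y_{k_0+j}-X_j$. Let $j\ge1$, and suppose
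that $|d_i|\le\frac1{100}$ for $i\le j$. Then
\[
|\hat y_{k_0+j}-Y_j|\le\tfrac3{100}+\tfrac1{400}<\tfrac1{16}.
\]
By (a),
\[
d_{j+1}=a(2d_j-d_{j-1})+r_j,\qquad|r_j|\le N(1-\beta_{k_0+j})+\eta .
\]
For small $\eta$, \eqref{stab} gives $|d_{j+1}|\le\frac1{100}$. So this bound holds along the
whole trajectory, which gives the radius $R_0$.

For an infinite trajectory, \eqref{stab} also gives $\limsup_j|d_j|\le C_N\eta$. Hence a cluster
point $\xi=(y,w)$ has $|w|\le8$ and $|y-X_j|\le C_N\eta$ for some $j$. The launch term vanishes
there, because $|\hat q_{k_0}|\ge g$. Therefore
\[
\|T(\xi)-\xi\|\ge\min_j|T_1(X_j)-X_j|-O(C_N\eta).
\]
By (b), this exceeds $\eta$ once $\eta$ is small enough. \qed

\end{document}
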